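\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tod}{\overset{\mathcal{D}}{\longrightarrow}}

\title{An elementary proof of convergence and of the central limit theorem for Sample Average Approximation under a CVaR constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lelong, Maume-Deschamps and Thevenot studied the Sample Average Approximation (SAA) of portfolio problems with a Conditional Value-at-Risk (CVaR) constraint, obtaining almost sure convergence and a central limit theorem for the optimal value. We give a short, self-contained proof of both results. Convergence follows by passing to the limit in one inequality. For the limit law, the inequalities of Jensen and Bessel replace the functional central limit theorem and the delta method. The argument also covers two degenerate situations in which the Gaussian limit stated by these authors has to be corrected.
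\end{abstract}

\section{Introduction}

A (re)insurer chooses its exposures $\bg\in\R_+^d$ to $d$ lines of business, whose results form a random vector $\X$ with $\E|\X|<+\infty$. Fix $\alpha\in\,]0,1[$, and write $V_\alpha(\bg)$ and $C_\alpha(\bg)$ for the Value-at-Risk and the CVaR of $-\bg^T\X$ at level $\alpha$. Given a capital $K>0$, a loss function $L_0$ and a box $\Gamma=\prod_i[\gamma_i^{low},\gamma_i^{up}]\subset\R_+^d$, the allocation problem is
\begin{equation}\label{eq:P}
v^*:=\inf_{\bg\in\Gamma}\ \ell_0(\bg)\quad\text{s.t.}\quad C_\alpha(\bg)\le K,
\qquad\text{where }\ \ell_0(\bg):=\E\,L_0(\bg,C_\alpha(\bg),\X).
\end{equation}
The SAA method rewrites the constraint as an expectation, following \cite{RU,KPU}, and then replaces expectations by averages over $N$ scenarios. Lelong, Maume-Deschamps and Thevenot \cite{LMT} show that the resulting values $v_N$ and solutions converge almost surely (their Theorem~3.8), and they give a Gaussian limit for $N^{1/2}(v_N-v^*)$ (their Theorem~3.18).

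Their proofs check the hypotheses of two general results, Theorems 5.5 and 5.11 of \cite{SDR}. The first requires the construction of sample-feasible points converging to a true solution. The second goes back to Shapiro \cite{S91}, to whom the limit formulas below are due. It rests on three substantial tools: a central limit theorem in a space of continuous functions, the Hadamard directional differentiability of a min-max functional, and an infinite-dimensional delta method. Recent limit theorems for SAA values, such as those of \cite{AMS,NWG}, also start from a functional central limit theorem.

We need neither the construction nor any of the three tools. Convergence of values, solutions and multipliers is obtained at once, by letting $N\to\infty$ in the Lagrange inequality of the sample problem. The same inequality bounds $N^{1/2}(v_N-v^*)$ from above. For the bound from below, we show that optimizing the sample Lagrangian within distance $\delta$ of a true solution gains $O(\delta N^{-1/2})$ on average (Lemma~\ref{lem:gain}). The gain is non-negative, so Markov's inequality finishes the proof. The only probabilistic limit theorems used are the scalar strong law of large numbers and the finite-dimensional central limit theorem.

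Passing to the limit in optimality conditions, and bracketing a value between two Lagrangians, are classical devices of parametric programming \cite{Gol,Hog}; see \cite{GM} for the convergence of SAA multipliers. The estimates closest to Lemma~\ref{lem:gain} are the dimension-free bounds of Guigues, Juditsky and Nemirovski \cite{GJN}; see also \cite{CLY}. They linearize the loss at an optimum, which calls for a random subgradient whose mean satisfies the optimality condition. Our proof of the lemma uses no subgradient. It applies H\'ajek's projection \cite{Haj} to the sample minimizer, whereas Lam and Qian \cite{LQ} apply it to the sample value. We know of no earlier occurrence of this argument, or of its local use to obtain the limit law.

The convergence theorem of \cite{LMT} is proved here exactly as stated. Their Theorem~3.18 cannot be, because its hypotheses allow several solutions or several multipliers, and either can destroy the Gaussian limit. (The proof in \cite{LMT} sets aside the situation in which several multipliers arise, but the statement does not.) We determine the limit law in every case allowed by these hypotheses, and so obtain the Gaussian conclusion whenever it is true.

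Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} treats convergence (Theorem~\ref{th:cv}), uniqueness (Theorem~\ref{th:unique}) and the rate (Theorems~\ref{th:clt} and~\ref{th:general}). The proof of the two main results is contained in Sections~\ref{sec:cv} and~\ref{sec:rate}. The remaining material, including the counterexamples of Section~\ref{sec:examples} and the appendix, concerns the degenerate situations.

\section{The CVaR-constrained problem}\label{sec:setting}

We keep the framework of \cite{LMT} and its numbering of the assumptions.

\subsection{An equivalent formulation}

For $u=(\bg,\zeta)\in\R^d\times\R$, put
\[
G(u,x):=\zeta+(1-\alpha)^{-1}(-\bg^Tx-\zeta)^+,\qquad g(u):=\E\,G(u,\X).
\]
The function $G(\cdot,x)$ is convex, positively homogeneous, and Lipschitz with constant $C_G(x):=1+(1+|x|)/(1-\alpha)$. The formula of Rockafellar and Uryasev \cite{RU}, which serves as the definition of the CVaR when there are atoms, reads
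\begin{equation}\label{eq:RU}
C_\alpha(\bg)=\min_{\zeta\in\R}g(\bg,\zeta)=g(\bg,V_\alpha(\bg)).
\end{equation}
Let $\U:=\Gamma\times[\zeta^{low},\zeta^{up}]$, where the interval contains $V_\alpha(\Gamma)$. Set $L(u,x):=L_0(\bg,g(u),x)$ and $\ell(u):=\E\,L(u,\X)$. As in \cite{LMT}, $\E\,L_0(\bg,\cdot,\X)$ is assumed non-decreasing. By \eqref{eq:RU}, replacing $\zeta$ by $V_\alpha(\bg)$ then increases neither $\ell$ nor $g$, and turns them into $\ell_0$ and $C_\alpha$. Hence \eqref{eq:P} is equivalent to
\begin{equation}\label{eq:Peq}
v^*=\inf_{u\in\U^K}\ell(u),\qquad \U^K:=\{u\in\U: g(u)\le K\}.
\end{equation}

\subsection{The sample problem}

Let $(\X^{(j)})_{j\ge1}$ be independent copies of $\X$, and let $\ell_N$ and $g_N$ be the averages of $L(\cdot,\X^{(j)})$ and $G(\cdot,\X^{(j)})$ over $j\le N$. The SAA problem is
\begin{equation}\label{eq:SAA}
v_N:=\inf\{\ell_N(u): u\in\U,\ g_N(u)\le K\},\qquad \inf\emptyset:=+\infty.
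\end{equation}
The solution sets of \eqref{eq:Peq} and \eqref{eq:SAA} are denoted by $S$ and $S_N$, and $\D(S_N,S):=\sup_{u\in S_N}\dist(u,S)$. Throughout, $\U^K$ has non-empty interior, and:
\begin{itemize}
\item[(P1)] $L(\cdot,\X)$ is a.s. continuous and convex on $\U$.
\item[(P2)] $\E\sup_{u\in\U}|L(u,\X)|<+\infty$.
\end{itemize}
If $u$ is interior to $\U^K$ and $\theta<1$ is close to $1$, then $\bar u:=\theta u$ lies in $\U$ and $g(\bar u)=\theta g(u)\le\theta K<K$. We fix such a point $\bar u$.

Define the Lagrangians and the set of multipliers of the capital constraint by
\begin{gather*}
\Lag(u,\lambda):=\ell(u)+\lambda(g(u)-K),\qquad \Lag_N(u,\lambda):=\ell_N(u)+\lambda(g_N(u)-K),\\
\Lambda:=\{\lambda\ge0:\ \Lag(u,\lambda)\ge v^*\ \text{for all }u\in\U\}.
\end{gather*}
These definitions give
\begin{equation}\label{eq:slack}
\Lag(u,\lambda)\le v^*\quad\text{for }u\in S,\ \lambda\ge0,\qquad\text{with equality if }\lambda\in\Lambda.
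\end{equation}
The set $\Lambda$ is closed, convex and bounded (take $u=\bar u$). The proof of Theorem~\ref{th:cv} shows that it is non-empty, so we may write $\Lambda=[\lambda_*,\lambda^*]$.

\section{Main results}\label{sec:main}

\subsection{Almost sure convergence}\label{sec:cv}

We begin with the uniform law of large numbers \cite[Theorem 7.48]{SDR}, and include its usual proof.

\begin{lemma}\label{lem:ulln}
If (P1) and (P2) hold, then $\ell$ and $g$ are continuous, and a.s. $\ell_N\to\ell$ and $g_N\to g$ uniformly on $\U$.
\end{lemma}

\begin{proof}
Let $\omega_\delta(x):=\sup\{|L(u,x)-L(u',x)|: u,u'\in\U,\ |u-u'|\le\delta\}$. By dominated convergence, $\E\,\omega_\delta(\X)\to0$ as $\delta\to0$, so $\ell$ is continuous. If $F$ is a finite $\delta$-net of $\U$, then
\[
\sup_\U|\ell_N-\ell|\le\max_F|\ell_N-\ell|+\frac1N\sum_{j=1}^N\omega_\delta(\X^{(j)})+\E\,\omega_\delta(\X).
\]
The right side tends a.s. to $2\E\,\omega_\delta(\X)$. Let $\delta\to0$ along a sequence. The same proof applies to $G$.
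\end{proof}

The following result is \cite[Theorem 3.8]{LMT}, together with the convergence of the multipliers.

\begin{thm}\label{th:cv}
Assume (P1) and (P2). Whenever $g_N(\bar u)<K$, hence a.s. for all large $N$, the set $S_N$ is non-empty and there is $\lambda_N\ge0$ such that
\begin{equation}\label{eq:cert}
v_N\le\Lag_N(u,\lambda_N)\qquad\text{for all }u\in\U.
\end{equation}
Almost surely, $v_N\to v^*$, $\D(S_N,S)\to0$ and $\dist(\lambda_N,\Lambda)\to0$.
\end{thm}

\begin{proof}
If $g_N(\bar u)<K$, then $S_N$ is non-empty and compact, and the convex non-increasing function $\varphi_N(t):=\inf\{\ell_N(u):u\in\U,\ g_N(u)\le t\}$ is finite near $K$. Let $-\lambda_N$ be its right derivative at $K$. Then
\[
\ell_N(u)\ge\varphi_N(g_N(u))\ge v_N-\lambda_N(g_N(u)-K),
\]
which is \eqref{eq:cert}.

Fix an outcome for which the convergences of Lemma~\ref{lem:ulln} hold. Taking $u=\bar u$ in \eqref{eq:cert} gives $\lambda_N(K-g_N(\bar u))\le2\sup_\U|\ell_N|$, so $(\lambda_N)$ is bounded. Let $u_N$ be a point of $S_N$ farthest from $S$. Every subsequence has a further subsequence along which $(u_N,\lambda_N)$ converges, say to $(u_\infty,\lambda_\infty)$. Along it, $v_N=\ell_N(u_N)\to\ell(u_\infty)$, while $g_N(u_N)\le K$ and \eqref{eq:cert} become
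\[
g(u_\infty)\le K,\qquad \ell(u_\infty)\le\ell(u)+\lambda_\infty(g(u)-K)\quad\text{for all }u\in\U.
\]
For $u\in\U^K$ the last term is non-positive. Hence $u_\infty\in S$ and $\ell(u_\infty)=v^*$, and the same inequality now says that $\lambda_\infty\in\Lambda$. The three limits follow.
\end{proof}

\subsection{A uniqueness condition}\label{sec:unique}

The uniqueness statements of \cite{LMT} use the following assumptions.
\begin{itemize}
\item[(P3)] $\bg^T\X$ has a density for every $\bg\ne0$.
\item[(P4)] Every minimizer $\bg$ of $\ell_0$ on $\Gamma$ satisfies $C_\alpha(\bg)>K$.
\item[(P5)] The support of $\bg^T\X$ is an interval for every $\bg\in\Gamma\setminus\{0\}$.
\end{itemize}
Section~\ref{sec:ex2} shows that they do not suffice. We strengthen (P5) to a condition on $\X$ itself, which holds for instance when $\X$ has a density and a convex support.
\begin{itemize}
\item[(P5$'$)] The support of $\X$ contains a connected open set $O\subset\R^d$ with $\Prob(\X\in O)=1$.
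\end{itemize}

\begin{thm}\label{th:unique}
If (P1) to (P4) and (P5\/$'$) hold, then each of Problems \eqref{eq:P} and \eqref{eq:Peq} has exactly one solution.
\end{thm}

The proof relies on a lemma which will serve again in the appendix.

\begin{lemma}\label{lem:affine}
If (P1), (P2) and (P4) hold, then $g=K$ on $S$, and $L(\cdot,\X)$ and $G(\cdot,\X)$ are a.s. affine on $S$.
\end{lemma}

\begin{proof}
Let $u=(\bg,\zeta)\in S$. If $0\in\Lambda$, then $u$ minimizes $\ell$ on $\U$, so $\bg$ minimizes $\ell_0$ on $\Gamma$. As $C_\alpha(\bg)\le g(u)\le K$, this contradicts (P4). Thus $\lambda_*>0$, and \eqref{eq:slack} gives $g(u)=K$.

Both $\ell$ and $g$ are therefore constant on the convex set $S$. For $H\in\{L,G\}$ and $u,u'\in S$, the variable $H(u,\X)+H(u',\X)-2H(\frac{u+u'}2,\X)$ is non-negative with mean zero, so it vanishes a.s. Apply this to a countable dense set of pairs and use continuity.
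\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
As in the appendix of \cite{LMT}, we compare two affine forms. For $i=1,2$, let $u_i=(\bg_i,\zeta_i)\in S$ and $f_i(x):=-\bg_i^Tx-\zeta_i$. By Lemma~\ref{lem:affine}, $(f_1+f_2)^+=f_1^++f_2^+$ a.s. at $\X$. Hence $f_1f_2\ge0$ on the support of $\X$, and in particular on $O$.

The point $(\bg_1,V_\alpha(\bg_1))$ also lies in $S$, so $C_\alpha(\bg_1)=K=g(u_1)$. Thus $\bg_1\ne0$, and $\zeta_1$ minimizes $g(\bg_1,\cdot)$ on $\R$. By (P3), the first-order condition reads $\Prob(f_1(\X)>0)=1-\alpha$, and then $\Prob(f_1(\X)<0)=\alpha$. Since $O$ is connected, it meets the hyperplane $\{f_1=0\}$ in a non-empty relatively open set. At each point of this set $f_1$ changes sign, so $f_2$ vanishes there. It follows that $f_2=af_1$ with $a\ge0$, that is, $u_2=au_1$. Finally $K=g(u_2)=aK$ gives $a=1$. Uniqueness for \eqref{eq:P} follows from the equivalence of the two problems.
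\end{proof}

\subsection{Rate of convergence}\label{sec:rate}

The remaining assumptions of \cite{LMT} are as follows.
\begin{itemize}
\item[(P6)] $\E|\X|^2<+\infty$.
\item[(P7)] $\E\sup_{u\in\U}|L(u,\X)|^2<+\infty$.
\item[(P8)] $L(\cdot,\X)$ is a.s. $C_L(\X)$-Lipschitz on $\U$, with $\E\,C_L(\X)^2<+\infty$.
\item[(P9)] $\ell$ is differentiable.
\end{itemize}

The next lemma is the key step. It expresses that a bounded function of $N$ independent scenarios depends only weakly, on average, on any single one of them.

\begin{lemma}\label{lem:gain}
Let $B$ be a compact convex set. Let $H(\cdot,\X)$ be a.s. convex and $C(\X)$-Lipschitz on $B$, with finite mean $h$ and sample average $h_N$. If $u^*$ minimizes $h$ on $B$ and $|u-u^*|\le\delta$ for all $u\in B$, then
\[
\E\Big(h_N(u^*)-\min_B h_N\Big)\le\frac{\delta\,\|C(\X)\|_2}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Take a finite ordered set $F$ with $u^*\in F\subset B$, and let $W$ be the first minimizer of $h_N$ in $F$. Both $w:=\E W$ and $W_j:=\E(W\mid\X^{(j)})$ lie in $B$. The variable $W_j-w$ is the orthogonal projection of $W-w$ on the centered square-integrable functions of $\X^{(j)}$. These $N$ subspaces are orthogonal by independence, so Bessel's inequality gives
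\[
\sum_{j=1}^N\E|W_j-w|^2\le\E|W-w|^2\le\E|W-u^*|^2\le\delta^2.
\]
Given $\X^{(j)}$, the convex function $H(\cdot,\X^{(j)})$ is fixed. Jensen's inequality and the Lipschitz bound therefore give
\[
\E\,H(W,\X^{(j)})\ge\E\,H(W_j,\X^{(j)})\ge h(w)-\E\big(C(\X^{(j)})\,|W_j-w|\big).
\]
Average over $j$, and use $h(w)\ge h(u^*)=\E\,h_N(u^*)$ and the Cauchy--Schwarz inequality:
\[
\E\min_F h_N\ge\E\,h_N(u^*)-\frac1N\big(N\,\E\,C(\X)^2\big)^{1/2}\delta.
\]
Let $F$ increase to a dense subset of $B$, and conclude by monotone convergence.
\end{proof}

\begin{thm}\label{th:clt}
Assume (P1), (P2) and (P6) to (P8), and suppose that $S=\{u^*\}$. Let $(Y,Z)$ be a centered Gaussian vector with the covariance of $(L(u^*,\X),G(u^*,\X))$. Then
\begin{equation}\label{eq:limit}
N^{1/2}(v_N-v^*)\tod\max_{\lambda\in\Lambda}\,(Y+\lambda Z).
\end{equation}
In particular, if $\Lambda=\{\lambda^*\}$, then
\begin{equation}\label{eq:gauss}
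N^{1/2}(v_N-v^*)\tod\mathcal N(0,\sigma^2),\qquad
\sigma^2=\operatorname{Var}\big(L(u^*,\X)+\lambda^*(G(u^*,\X)-K)\big).
\end{equation}
\end{thm}

\begin{proof}
Put $Y_N:=\sqrt N(\ell_N-\ell)(u^*)$, $Z_N:=\sqrt N(g_N-g)(u^*)$ and $T_N:=\max_{\lambda\in\Lambda}(Y_N+\lambda Z_N)$. By the central limit theorem in $\R^2$, $T_N$ converges in law to the right side of \eqref{eq:limit}. We show that $\sqrt N(v_N-v^*)-T_N\to0$ in probability.

For $\delta>0$, let $B_\delta:=\{u\in\U:|u-u^*|\le\delta\}$ and
\[
R_N(\delta):=\sqrt N\sum_{\lambda\in\{\lambda_*,\lambda^*\}}\Big(\Lag_N(u^*,\lambda)-\min_{B_\delta}\Lag_N(\cdot,\lambda)\Big).
\]
Each term is non-negative. By \eqref{eq:slack}, $u^*$ minimizes $\Lag(\cdot,\lambda)$ on $\U$ for $\lambda\in\Lambda$. So Lemma~\ref{lem:gain}, with $H=L+\lambda(G-K)$, yields
\begin{equation}\label{eq:R}
\E\,R_N(\delta)\le c\,\delta,\qquad c:=2\,\|C_L(\X)+\lambda^*C_G(\X)\|_2<+\infty.
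\end{equation}

Consider the event $A_N:=\{g_N(\bar u)<K,\ \D(S_N,S)\le\delta\}$, whose probability tends to $1$ by Theorem~\ref{th:cv}. On $A_N$, any $u_N\in S_N$ lies in $B_\delta$. By its feasibility and \eqref{eq:cert}, for every $\lambda\ge0$,
\[
\min_{B_\delta}\Lag_N(\cdot,\lambda)\le\Lag_N(u_N,\lambda)\le v_N\le\Lag_N(u^*,\lambda_N).
\]
By \eqref{eq:slack}, $\sqrt N(\Lag_N(u^*,\lambda)-v^*)\le Y_N+\lambda Z_N$ for all $\lambda\ge0$, with equality for $\lambda\in\Lambda$. On the left, choose the endpoint $\lambda$ of $\Lambda$ at which $T_N$ is attained. We obtain
\begin{equation}\label{eq:sandwich}
-R_N(\delta)\ \le\ \sqrt N(v_N-v^*)-T_N\ \le\ \dist(\lambda_N,\Lambda)\,|Z_N|\qquad\text{on }A_N.
\end{equation}
The right side tends to $0$ in probability, by Theorem~\ref{th:cv} and the tightness of $(Z_N)$. By \eqref{eq:R} and Markov's inequality, for every $\varepsilon>0$,
\[
\limsup_{N\to\infty}\Prob\big(|\sqrt N(v_N-v^*)-T_N|>\varepsilon\big)\le c\,\delta/\varepsilon.
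\]
Let $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:compare}
Formula \eqref{eq:gauss} is the conclusion of \cite[Theorem 3.18]{LMT}. The proof given there retains only the case where some index $i$ satisfies $\gamma_i^{low}<\gamma_i^*<\gamma_i^{up}$ and $\partial_{\gamma_i}\ell(u^*)\ne0$, under (P3) and (P9). In that case $\bg^*\ne0$, so $g$ is differentiable at $u^*$ by (P3) and dominated convergence. Every $\lambda\in\Lambda$ then solves $\partial_{\gamma_i}\ell(u^*)+\lambda\,\partial_{\gamma_i}g(u^*)=0$. Hence $\Lambda$ is a single point, and \eqref{eq:gauss} applies.

In general, the limit in \eqref{eq:limit} equals $Y+\lambda^*Z+(\lambda^*-\lambda_*)Z^-$, where $Z^-:=\max(-Z,0)$. Its mean is $(\lambda^*-\lambda_*)\E Z^-$. So, for a unique solution, \eqref{eq:gauss} holds if and only if $\lambda_*=\lambda^*$ or $G(u^*,\X)$ is a.s. constant.
\end{remark}

Uniqueness of the solution can be dropped as well. The next statement covers every problem satisfying (P1) to (P9). Its proof, a small variation on the one above, is in the appendix.

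\begin{thm}\label{th:general}
Assume (P1), (P2), (P4) and (P6) to (P8). Let $(Y(s),Z(s))_{s\in S}$ be the centered Gaussian process with affine paths that has the covariance of $(L(s,\X),G(s,\X))_{s\in S}$. Then
\[
N^{1/2}(v_N-v^*)\tod\min_{s\in S}\max_{\lambda\in\Lambda}\,\big(Y(s)+\lambda Z(s)\big).
\]
\end{thm}

\section{Two examples}\label{sec:examples}

These examples show that both corrections to \cite[Theorem 3.18]{LMT} are needed. In each, $d=2$, $L(u,x)=-\bg^Tx$, and $\X$ is square integrable with a density. Thus (P1) to (P3) and (P6) to (P9) hold. The range of $\zeta$ is any compact interval containing $V_\alpha(\Gamma)$ in its interior.

\subsection{A Gaussian case with several multipliers}

Let $\X\sim\mathcal N((1,1),I_2)$, $\Gamma=[0,1]\times[2,3]$ and $K=7$. Choose $\alpha$ so that the CVaR of a standard normal variable is $2\sqrt5$. Then
\[
\ell_0(\bg)=-\gamma_1-\gamma_2,\qquad C_\alpha(\bg)=-\gamma_1-\gamma_2+2\sqrt5\,|\bg|.
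\]
Since $C_\alpha(0,2)=4\sqrt5-2<7$, the set $\U^K$ has non-empty interior. Since $C_\alpha(1,3)=10\sqrt2-4>7$, (P4) holds. So do (P5) and (P5$'$), and the solution is unique.

At the vertex $\bg^*=(1,2)$ we have $C_\alpha=7$ and $\nabla C_\alpha=(1,3)$. For $\lambda\ge0$, the convex function $\min_\zeta\Lag=\ell_0+\lambda(C_\alpha-7)$ has value $-3$ and gradient $(\lambda-1,3\lambda-1)$ there. It is minimal on $\Gamma$ at $\bg^*$ exactly when $\lambda-1\le0\le3\lambda-1$. Hence $\bg^*$ is the solution, $v^*=-3$ and $\Lambda=[1/3,1]$. As $G(u^*,\X)$ is not constant, the limit \eqref{eq:limit} has positive mean, and \eqref{eq:gauss} fails.

\subsection{A two-regime case with several solutions}\label{sec:ex2}

Let $\X$ be uniform on $[0,1]^2$ with probability $3/4$, and uniform on $[-1,0]^2$ with probability $1/4$. Take $\alpha=3/4$, $\Gamma=[0,1]^2$ and $K=1/2$. For $\bg\in\Gamma$, write $m=\gamma_1+\gamma_2$. The support of $\bg^T\X$ is $[-m,m]$, and
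\[
V_\alpha(\bg)=0,\qquad C_\alpha(\bg)=m/2,\qquad\ell_0(\bg)=-m/4.
\]
So (P4) and (P5) hold, and $\U^K$ has non-empty interior. Yet $S=\{(t,1-t,0):0\le t\le1\}$, contrary to \cite[Theorems 3.10 and 3.11]{LMT}. Those results rely on the strict convexity of $C_\alpha$, which is linear on $\Gamma$ here.

We have $\min_\zeta\Lag-v^*=(\lambda/2-1/4)(m-1)$, so $\Lambda=\{1/2\}$. By Theorem~\ref{th:general}, the limit is $\min(\xi_1,\xi_2)$, where $(\xi_1,\xi_2)$ is centered Gaussian with the covariance of $(-X_i+2X_i^-)_{i=1,2}$. Its mean is $-\frac12\E|\xi_1-\xi_2|<0$, so \eqref{eq:gauss} fails again.

\section{Appendix}

\subsection{Proof of Theorem~\ref{th:general}}

For $s\in S$, put $Y_N(s):=\sqrt N(\ell_N-\ell)(s)$ and $Z_N(s):=\sqrt N(g_N-g)(s)$, and let
\[
T_N:=\min_{s\in S}\max_{\lambda\in\Lambda}\big(Y_N(s)+\lambda Z_N(s)\big).
\]
By Lemma~\ref{lem:affine}, $Y_N$ and $Z_N$ are a.s. affine on $S$. Choose finitely many points of $S$ forming an affine basis of its affine hull. Barycentric coordinates are bounded on $S$, so $T_N$ and $\max_S|Z_N|$ are Lipschitz functions of the values of $(Y_N,Z_N)$ at these points. By the finite-dimensional central limit theorem, $T_N$ converges in law to the announced limit and $\max_S|Z_N|$ is tight.

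Fix $u^*$ in the relative interior of $S$, and define $B_\delta$, $R_N(\delta)$ and $A_N$ as in the proof of Theorem~\ref{th:clt}. The bound \eqref{eq:R} did not use uniqueness and remains valid. On $A_N$, apply \eqref{eq:cert} and \eqref{eq:slack} at a point $s$ where $T_N$ is attained. This gives
\[
\sqrt N(v_N-v^*)-T_N\le\dist(\lambda_N,\Lambda)\max_S|Z_N|.
\]

By the choice of $u^*$, there is $t\in\,]0,1[$ such that each $s\in S$ admits $s'\in S$ with $u^*=ts+(1-t)s'$. On $A_N$, take $u_N\in S_N$ and $s\in S$ with $|u_N-s|\le\delta$. The point
\[
w:=tu_N+(1-t)s'=u^*+t(u_N-s)
\]
lies in $B_{t\delta}$. For $\lambda\in\{\lambda_*,\lambda^*\}$, the function $\Lag_N(\cdot,\lambda)$ is convex on $\U$ and affine on $S$, so
\[
\Lag_N(w,\lambda)-\Lag_N(u^*,\lambda)\le t\big(\Lag_N(u_N,\lambda)-\Lag_N(s,\lambda)\big)\le t\big(v_N-\Lag_N(s,\lambda)\big).
\]
The left side is at least $-R_N(t\delta)/\sqrt N$, and $\sqrt N(\Lag_N(s,\lambda)-v^*)=Y_N(s)+\lambda Z_N(s)$ by \eqref{eq:slack}. Since the same $s$ serves for both endpoints of $\Lambda$,
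\[
\sqrt N(v_N-v^*)-T_N\ge-R_N(t\delta)/t.
\]
By \eqref{eq:R}, $\E\,R_N(t\delta)/t\le c\,\delta$. These two bounds replace \eqref{eq:sandwich}, and the proof ends as that of Theorem~\ref{th:clt}. \qed

\end{document}
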